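# On the stability of simulation induced kernels for regularized LTI system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation induced (SI) kernel is built from a nominal model and an amplitude that describes the uncertainty of this model. The existing conditions for its stability are only sufficient, and the weakest of them asks for a BIBO stable nominal model and a summable amplitude. In this paper, we derive conditions that are necessary and sufficient. For any nonzero BIBO stable nominal model, the kernel is stable exactly when the amplitude is square integrable. We then characterize stability for all state-space SI kernels and all discrete-time SI kernels. In continuous time, and for regular amplitudes such as the bounded nonincreasing ones, we give an exact test for general locally square integrable nominal impulse responses. It shows that the nominal model need not be BIBO stable. We also prove that this test does not extend to all amplitudes.

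## 1. Introduction

The identification of a linear time-invariant (LTI) system amounts to estimating its impulse response from input-output data. The classical route restricts the search to a parametric model structure [1]. The kernel-based regularization method (KRM), introduced in [2] and developed in [3,4], searches instead in a reproducing kernel Hilbert space (RKHS), and the kernel carries the prior knowledge.

Chen [5] proposed two systematic ways to build such kernels. The amplitude modulated locally stationary (AMLS) kernel multiplies a stationary kernel by a decaying amplitude. The simulation induced (SI) kernel is the output covariance of a nominal model, with impulse response $g_0$, driven by white noise with a time-varying amplitude $b$. The stable spline and diagonal/correlated kernels belong to both families.

The first requirement on a kernel is stability: its RKHS should contain only absolutely integrable functions. A general test is known [6,7], but it involves all bounded functions and is hard to apply. Simpler properties are only sufficient or only necessary [8,9,10], so conditions have been sought family by family.

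For the SI kernel, [5, Proposition 4.3] assumes a stable state matrix with distinct eigenvalues and an exponential bound on $b$ tied to the slowest mode. Khosravi and Smith [10] showed that, under certain conditions, the square root of the diagonal of the kernel is integrable, which implies stability. Fang and Chen [11, Theorem 3.1] proved that $g_0\in\ell^1$ and $b\in\ell^1$ suffice in discrete time, also for non-causal models. More recently, Fang, Zhang and Chen [12] observed that a bounded continuous square integrable amplitude suffices for the amplitude modulated Laplace kernel. We are not aware of an exact criterion for the SI family.

In this paper, we give such criteria. We first show that a stable SI kernel with a nonzero nominal model must have $b\in\mathcal L^2$, and that this is enough when $g_0\in\mathcal L^1$. From this we obtain a complete answer in discrete time (Theorem 3.1). We also obtain one for the state-space kernels of [5], in both time domains and with no assumption on the eigenvalues (Theorem 3.2). The condition of [11] turns out to characterize a stronger property, the stability of the Gaussian sample paths.

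General continuous-time nominal models behave differently. For regular amplitudes, we show that stability is decided by the responses of the nominal model to tone bursts (Theorem 4.1). The resulting condition is strictly weaker than bounded-input bounded-output (BIBO) stability. For causal kernels, we also determine exactly which amplitudes work with every nominal model that passes the test, and which nominal models work with every bounded integrable amplitude (Theorem 4.2).

Several of our tools come from harmonic analysis. We use Wiener amalgam spaces [13], a case of Maurey's factorization theorem [14], and the classical arguments of Littlewood on random signs and of Bernstein on absolute convergence [15]. Short-time Fourier transforms are a standard source of sufficient conditions for multipliers, see e.g. [16]. A supremum over coefficient sequences, similar in spirit to our test, describes certain multipliers of Besov spaces [17].

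Section 2 recalls the SI kernel and states the problem. Section 3 treats discrete-time and state-space models, and Section 4 treats general continuous-time models. Section 5 is a case study and Section 6 concludes. The proofs are collected in the Appendix.

## 2. LTI System Identification with Simulation Induced Kernels

### 2.1 Impulse Response Estimation and Stable Kernel

The time axis is $\mathbb Z$ in the discrete-time (DT) case and $\mathbb R$ in the continuous-time (CT) case. Integrals without limits extend over the time axis. In the DT case they are sums, and $\mathcal L^p$ means $\ell^p$. A function is *causal* if it vanishes for $t<0$. We write $|E|$ for the measure of a set $E$, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

Let $I_m=\{m\}$ in the DT case and $I_m=[m,m+1)$ in the CT case. The amalgam space $W^{p,q}$ has the norm
$$\|f\|_{p,q}=\Big(\sum_{m\in\mathbb Z}\|f\|_{\mathcal L^p(I_m)}^q\Big)^{1/q}.$$
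In the DT case, $W^{p,q}=\ell^q$.

Given an input $u$, measured outputs $y(1),\dots,y(N)$ and a positive semidefinite kernel $k$ with RKHS $\mathcal H_k$, the KRM solves
$$\min_{g\in\mathcal H_k}\ \sum_{t=1}^N\big(y(t)-(g*u)(t)\big)^2+\gamma\|g\|_{\mathcal H_k}^2,\qquad\gamma>0 .$$
The kernel is called

- *stable* if $\mathcal H_k\subset\mathcal L^1$;
- *integrable* if $\iint|k(t,s)|\,dt\,ds<\infty$;
- *diagonally square root integrable* (DSRI) if $\int k(t,t)^{1/2}dt<\infty$.

A DSRI kernel is integrable, and an integrable kernel is stable [6,7,10]. The paths of a zero mean Gaussian process with covariance $k$ lie in $\mathcal L^1$ with probability one if $k$ is DSRI, and with probability zero otherwise [10, Theorem 15].

### 2.2 Simulation Induced Kernel

In [5], the nominal model $G^0$ has a realization $(A,B,C,D)$, with $D=0$ in the CT case. Its initial state has covariance $Q\succeq0$, and its input is unit white noise multiplied by a causal amplitude $b$. The output covariance is
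$$k^{\rm SI}(t,s)=\psi(t)\psi(s)^T+k(t,s),\tag{1}$$
$$k(t,s)=\int b^2(\tau)\,g_0(t-\tau)\,g_0(s-\tau)\,d\tau .\tag{2}$$
Here $g_0$ is the causal impulse response of $G^0$. The causal row vector $\psi(t)$ equals $CA^tQ^{1/2}$ in the DT case and $Ce^{At}Q^{1/2}$ in the CT case.

The kernel (2) makes sense without any realization. It includes the non-causal SI kernels of [11], and kernels whose nominal model is a delay or distributed parameter system. From now on, $k$ denotes (2), and the following assumption is in force unless stated otherwise.

**Assumption 2.1.** The functions $g_0$ and $b\ge0$ are real and locally square integrable, and neither vanishes almost everywhere. Moreover, $k(t,t)<\infty$ for every $t$.

The last requirement only says that the kernel exists. It is automatic when both functions are causal and one of them is locally bounded.

**Lemma 2.1.** We have $\mathcal H_k=\{g_0*(bw):w\in\mathcal L^2\}$. The kernel $k$ is stable if and only if
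$$\sigma\triangleq\sup_{\|w\|_2\le1}\|g_0*(bw)\|_1<\infty ,$$
where $w$ is real. In this case, $\sigma$ is the norm of the embedding $\mathcal H_k\subset\mathcal L^1$.

### 2.3 Problem Statement

Our goal is to decide the stability of (1) and (2) from conditions imposed separately on the nominal model and on the amplitude, and to find out how far such a separation is possible.

## 3. Discrete-Time and State-Space Nominal Models

### 3.1 Sketch of the Idea

By Lemma 2.1, $\mathcal H_k$ consists of the responses of the nominal model to the inputs $bw$. If $b\in\mathcal L^2$, these inputs are integrable by the Cauchy–Schwarz inequality, as in [12]. For the converse, we take $w$ to be $b$ times a sinusoid that the nominal model does not block. This isolates the amplitude.

To isolate the nominal model, we use inputs of short duration and define
$$\kappa(g_0)=\sup\{\|g_0*w\|_1:\ w\in\mathcal L^2(I_0)\text{ real},\ \|w\|_2\le1\}.\tag{3}$$
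In the DT case, $\kappa(g_0)=\|g_0\|_1$.

**Proposition 3.1.** Consider the kernel (2) in the DT or CT case.

(a) If $g_0\in\mathcal L^1$ and $b\in\mathcal L^2$, then $k$ is integrable and $\sigma\le\|g_0\|_1\|b\|_2$.

(b) If $k$ is stable, then $\kappa(g_0)<\infty$. Moreover, there is a frequency response $G\not\equiv0$ such that $\widehat{g_0*f}=G\hat f$ for all compactly supported $f\in\mathcal L^2$, and
$$\sigma\ \ge\ \frac{2\sqrt2}{\pi}\,\|b\|_2\,\sup_\omega|G(\omega)| .\tag{4}$$
In particular, $b\in\mathcal L^2$.

### 3.2 Stability of SI Kernels

**Theorem 3.1.** In the DT case, the kernel (2), causal or not, is stable if and only if $g_0\in\ell^1$ and $b\in\ell^2$.

**Theorem 3.2.** Consider the kernel (1) in the DT or CT case. Let $(A,B,C,D)$ be arbitrary, with $D=0$ in the CT case, and allow $G^0\equiv0$. Let $Q\succeq0$, and let $b\ge0$ be causal, locally square integrable and not almost everywhere zero. Then the following are equivalent:

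(a) $k^{\rm SI}$ is stable;

(b) $k^{\rm SI}$ is integrable;

(c) $\int k^{\rm SI}(t,t)\,dt<\infty$;

(d) all poles of $C(zI-A)^{-1}[\,B\ \ Q\,]$ lie in the open unit disk (DT) or the open left half plane (CT), and either $b\in\mathcal L^2$ or $G^0\equiv0$.

**Remark 3.1.** Theorem 3.2 contains [5, Proposition 4.3]. It shows that the multiplicities of the eigenvalues play no role, and that the decay of $b$ need not be related to the slowest mode. In the DT case, the necessity of $b\in\ell^2$ also follows from the fact that stable kernels have finite trace [8]. That argument is not available for general CT kernels, as Section 5 shows.

**Remark 3.2.** The condition $b\in\ell^1$ of [11] does not carry over to unbounded CT amplitudes. The causal amplitude $b(t)=e^{-t}+\sum_{m\ge1}m\,1_{[m,m+m^{-3}]}(t)$ is in $\mathcal L^1$ but not in $\mathcal L^2$. Hence it gives an unstable kernel with every nonzero nominal model.

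### 3.3 Sample Paths and Hypothesis Spaces

The next result explains what the earlier conditions characterize.

**Proposition 3.2.** The kernel (2) is DSRI if and only if $g_0\in W^{2,1}$ and $b\in W^{2,1}$. In the DT case, this reads $g_0\in\ell^1$ and $b\in\ell^1$.

The passage from $\ell^1$ to $\ell^2$ enlarges the set of systems that the hypothesis space can contain.

**Proposition 3.3.** Consider the DT kernel (1) with a stable matrix $A$.

(a) If $b\in\ell^1$, then every $g\in\mathcal H_{k^{\rm SI}}$ satisfies $\sum_t|g(t)|^{2/3}<\infty$.

(b) Suppose that $D\ne0$ and that $G^0$ has no zeros in $|z|\ge1$. Then every causal $g\in\ell^1$ belongs to $\mathcal H_{k^{\rm SI}}$ for some $b\in\ell^2$ that is positive for $t\ge0$.

For instance, the diffusion-type tail $g(t)=(1+t)^{-3/2}$ is excluded by part (a) for every summable amplitude. It is admitted by part (b).

## 4. General Continuous-Time Nominal Models

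In the CT case, a short input can have any frequency content, and $\kappa(g_0)$ is no longer equal to $\|g_0\|_1$. We first compute it up to a constant factor.

### 4.1 Tone Burst Test

Let
$$y_\omega(t)=\int_0^1g_0(t-\tau)e^{i\omega\tau}d\tau\tag{5}$$
be the response to a tone burst of frequency $\omega$. For a probability measure $\nu$ on $\mathbb R$, define
$$S_\nu(t)=\int|y_\omega(t)|^2d\nu(\omega),\qquad F(\nu)=\int S_\nu(t)^{1/2}dt,\qquad \Gamma(g_0)=\sup_\nu F(\nu).\tag{6}$$
Thus $\Gamma(g_0)$ is the value of a concave maximization problem that involves only the spectrogram $|y_\omega(t)|^2$. Below, $0/0=0$ and $x/0=\infty$ for $x>0$.

**Proposition 4.1.** For every real, locally square integrable $g_0$,
$$\sqrt{2/\pi}\;\Gamma(g_0)\le\kappa(g_0)\le\sqrt2\,\Gamma(g_0).\tag{7}$$
Moreover, the following are equivalent:

(a) $\Gamma(g_0)<\infty$;

(b) $F(\nu)<\infty$ for every probability measure $\nu$;

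(c) there is a nonnegative $a\in\mathcal L^1$ such that
$$\sup_{\omega}\int\frac{|y_\omega(t)|^2}{a(t)}\,dt<\infty .\tag{8}$$

Hence one weight $a$ certifies that the test is passed, and one measure $\nu$ certifies that it is failed. The implication from (a) to (c) is a case of Maurey's theorem [14], for which we include a direct proof.

**Remark 4.1.** The test links the two families of [5]. Since $|y_{-\omega}|=|y_\omega|$, we may take $\nu$ symmetric, and it is then the spectral measure of a stationary kernel. Drive the nominal model with the Gaussian process whose AMLS kernel has this stationary factor and the amplitude $1_{[0,1]}$. The output has variance $S_\nu(t)$. Condition (b) therefore says that every such output is almost surely integrable.

### 4.2 Stability of SI Kernels

**Definition 4.1.** An amplitude $b$ is *regular* if there is a constant $c$ such that $\|b\|_{\mathcal L^\infty(I_m)}\le c\,\|b\|_{\mathcal L^2[m-1,m+2]}$ for all $m\in\mathbb Z$.

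A causal amplitude that is bounded and nonincreasing on $[0,\infty)$ is regular. So is its product with any function lying between two positive constants. This covers the exponential and damped oscillating amplitudes used in [5].

**Theorem 4.1.** Consider the CT kernel (2).

(a) If $k$ is stable, then $b\in\mathcal L^2$ and $\Gamma(g_0)<\infty$.

(b) If $b\in W^{\infty,2}$ and $\Gamma(g_0)<\infty$, then $k$ is stable and $\sigma\le\sqrt2\,\Gamma(g_0)\|b\|_{\infty,2}$.

(c) Suppose that $b$ is regular or that $g_0\in\mathcal L^1$. Then $k$ is stable if and only if $b\in\mathcal L^2$ and $\Gamma(g_0)<\infty$.

We now have two sufficient pairs of conditions: $g_0\in\mathcal L^1$ with $b\in\mathcal L^2$, and $\Gamma(g_0)<\infty$ with $b\in W^{\infty,2}$. Neither pair can be relaxed.

**Theorem 4.2.** The following hold in the CT case.

(a) Let $g_0$ be causal and locally square integrable. Then (2) is stable for every bounded causal amplitude $b\in\mathcal L^1$ if and only if $g_0\in\mathcal L^1$.

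(b) Let $b\ge0$ be causal and locally square integrable. Then (2) is stable for every continuous causal $g_0$ with $\Gamma(g_0)<\infty$ if and only if $b\in W^{\infty,2}$.

**Remark 4.2.** Our results leave one case undecided, namely $\Gamma(g_0)<\infty$, $g_0\notin\mathcal L^1$ and $b\in\mathcal L^2\setminus W^{\infty,2}$. Theorem 4.2 shows that the two necessary conditions of Theorem 4.1(a) are not sufficient there. This case does not occur for state-space models or for regular amplitudes.

### 4.3 A Frequency-Domain Condition

An infinite-dimensional nominal model is often given by its transfer function. The test can then be verified without computing $g_0$.

**Proposition 4.2.** Let $g_0$ be causal and locally square integrable, with a Laplace transform $G^0$ that converges absolutely in some half plane. Suppose that $G^0$ extends to a function that is analytic on $\operatorname{Re}s>0$, and bounded and continuous on $\operatorname{Re}s\ge0$. Suppose also that
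$$|G^0(i\omega)-G^0(i\omega')|\le c\,|\omega-\omega'|^\rho\quad\text{for all }\omega,\omega',$$
with some $\rho\in(1/2,1]$. Then $\Gamma(g_0)<\infty$.

By Cauchy's estimate, the conditions on $G^0$ hold whenever it is bounded and analytic on a half plane $\operatorname{Re}s>-\epsilon$ with $\epsilon>0$. No roll-off at high frequencies is required.

## 5. A Case Study: Nominal Models with Accelerating Oscillation

In this section, we apply the test to nominal models in which higher frequencies arrive later.

### 5.1 Continuous Frequency Sweep

**Proposition 5.1.** Let $p>1$ and $\alpha\in\mathbb R$. Let $g_0(t)=t^{-\alpha}\cos(t^p)$ for $t\ge1$, and $g_0(t)=0$ otherwise. For a regular causal amplitude, the kernel (2) is stable if and only if
$$b\in\mathcal L^2\quad\text{and}\quad\alpha>\frac{3-p}{2}.$$

### 5.2 Stepped Frequency Sweep

**Proposition 5.2.** Let $\beta_n=1/(\sqrt n\log n)$. Let $g_0(t)=\beta_n\cos(\pi nt)$ on $[3n,3n+3)$ for $n\ge2$, and $g_0(t)=0$ for $t<6$. With $b=1_{[0,1]}$, the kernel (2) is stable but not integrable.

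### 5.3 Findings

The model in Proposition 5.1 is BIBO stable only for $\alpha>1$. So for every $p>1$ there is a range of BIBO unstable nominal models that give stable kernels.

For $p>3$, the nominal impulse response may even grow. With $g_0(t)=t\cos(t^6)$ for $t\ge1$ and $b(t)=e^{-t}$ for $t\ge0$, the kernel is stable. Yet $k(t,t)\ge e^{-2}\int_{t-1}^tg_0^2$, which grows like $t^2$.

Stable kernels that are not integrable were constructed in [8,9]. Proposition 5.2 shows that they occur within the SI family. Consequently, Theorem 4.1 cannot be obtained by bounding $\iint|k|$, which is the method used in [5].

## 6. Conclusion

We have replaced the sufficient stability conditions for SI kernels by exact ones. For the design of a kernel with a nonzero nominal model, the message is as follows.

- **Amplitude.** Square integrability is necessary. With a BIBO stable nominal model, nothing more is needed. Almost surely stable Gaussian sample paths require more, namely $b\in W^{2,1}$ and $g_0\in W^{2,1}$.
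- **Nominal model.** BIBO stability is necessary for DT models and for state-space models. For general CT models with a regular square integrable amplitude, the exact requirement is the weaker tone burst test.

The case described in Remark 4.2 remains open.

## Appendix

The letter $c$ denotes a positive constant that may change from line to line. It never depends on $t$, $\omega$ or a summation index.

### Proof of Lemma 2.1

We have $k(t,s)=\langle\phi_t,\phi_s\rangle_{\mathcal L^2}$ with $\phi_t(\tau)=b(\tau)g_0(t-\tau)$. For a kernel in this form, $\mathcal H_k$ consists of the functions $t\mapsto\langle w,\phi_t\rangle$, and the norm of such a function is the smallest norm of a representing $w$ [18, Theorem 4.21]. Here $\langle w,\phi_t\rangle=(g_0*(bw))(t)$.

If $\sigma<\infty$, then $k$ is stable. Conversely, let $k$ be stable. Convergence of $w$ in $\mathcal L^2$ implies pointwise convergence of $g_0*(bw)$. Hence the map $w\mapsto g_0*(bw)$ from $\mathcal L^2$ to $\mathcal L^1$ has a closed graph, and $\sigma<\infty$. ∎

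### Proof of Proposition 3.1

*Part (a).* Tonelli's theorem gives $\iint|k|\le\|b\|_2^2\|g_0\|_1^2$. Also, $\|g_0*(bw)\|_1\le\|g_0\|_1\|b\|_2\|w\|_2$.

*Part (b).* Choose $\eta>0$, an integer $m$ and a set $E\subset I_m$ with $|E|>0$ such that $b\ge\eta$ on $E$. Every real $f\in\mathcal L^2(E)$ equals $bw$ with $\|w\|_2\le\|f\|_2/\eta$, so
$$\|g_0*f\|_1\le(\sigma/\eta)\|f\|_2 .$$
By time invariance, the same bound holds on every translate of $E$.

Let $w\in\mathcal L^2(I_0)$. Then $w=|E|^{-1}\int w1_{E+x}\,dx$, and only a set of $x$ of measure at most $2$ contributes. Moreover, $\int\|w1_{E+x}\|_2^2\,dx=|E|\,\|w\|_2^2$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$\|g_0*w\|_1\le\frac{\sigma}{\eta|E|}\int\|w1_{E+x}\|_2\,dx\le\frac{\sigma}{\eta}\Big(\frac2{|E|}\Big)^{1/2}\|w\|_2 .$$
Thus $\kappa(g_0)<\infty$, and $g_0*f\in\mathcal L^1$ for every compactly supported, real or complex, $f\in\mathcal L^2$.

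For two such functions $f$ and $\varphi$, we have $(g_0*f)*\varphi=(g_0*\varphi)*f$. Taking Fourier transforms shows that
$$G(\omega)=\widehat{g_0*\varphi}(\omega)/\hat\varphi(\omega)$$
does not depend on the choice of $\varphi$ with $\hat\varphi(\omega)\ne0$, and that $\widehat{g_0*f}=G\hat f$. If $G\equiv0$, then $g_0*f=0$ for all such $f$, and so $g_0=0$. This is excluded.

Fix $\omega$ and $R>0$, and let $U=\{\tau:|\tau|\le R,\ b(\tau)\le R\}$. Define
$$z=g_0*(b^21_Ue^{i\omega\,\cdot}),\qquad w_\theta(\tau)=b(\tau)1_U(\tau)\cos(\omega\tau+\theta).$$
Then $g_0*(bw_\theta)=\operatorname{Re}(e^{i\theta}z)$. We average the inequality $\|\operatorname{Re}(e^{i\theta}z)\|_1\le\sigma\|w_\theta\|_2$ over $\theta\in[0,2\pi]$. The mean of $|\cos|$ is $2/\pi$ and the mean of $\cos^2$ is $1/2$, so
$$\frac2\pi\|z\|_1\le\frac{\sigma}{\sqrt2}\,\|b1_U\|_2 .$$
On the other hand, $\|z\|_1\ge|\hat z(\omega)|=|G(\omega)|\,\|b1_U\|_2^2$. Letting $R\to\infty$ gives (4). ∎

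### Proof of Theorem 3.1

This follows from Proposition 3.1, since $\kappa(g_0)=\|g_0\|_1$ in the DT case. ∎

### Proof of Theorem 3.2

For large $t$, the function $g_0$ and the entries of $\psi$ are exponential polynomials. Such a function is in $\mathcal L^1$ if and only if it is in $\mathcal L^2$, if and only if the poles of its transform are in the stability region. Since $Q$ and $Q^{1/2}$ have the same range, the pole condition in (d) is equivalent to $\psi,g_0\in\mathcal L^1$, and also to $\psi,g_0\in\mathcal L^2$.

The equivalence of (c) and (d) now follows from
$$\int k^{\rm SI}(t,t)\,dt=\int\psi(t)\psi(t)^Tdt+\|g_0\|_2^2\,\|b\|_2^2,$$
where the last term is zero if $g_0=0$. Condition (d) implies (b) by Proposition 3.1(a), and (b) implies (a) as recalled in Section 2.1.

Assume (a). The RKHS of a sum of kernels is the sum of their RKHSs [19]. The RKHS of $\psi(t)\psi(s)^T$ is spanned by the entries of $\psi$. Hence $\psi\in\mathcal L^1$ and $k$ is stable. If $g_0=0$, we are done. Otherwise, Proposition 3.1(b) gives $b\in\mathcal L^2$ and $\kappa(g_0)<\infty$, which means $g_0\in\ell^1$ in the DT case.

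In the CT case, $B$ lies in the reachable subspace of $(A,B)$. So there is $f\in\mathcal L^2(I_0)$ with $\int_0^1e^{A(1-\tau)}Bf(\tau)\,d\tau=B$. Then $(g_0*f)(t)=g_0(t-1)$ for $t\ge1$, and again $g_0\in\mathcal L^1$. This proves (d). ∎

### Proof of Proposition 3.2

Write $b_m=b1_{I_m}$ and $g_{0,n}=g_01_{I_n}$. Then $k(t,t)=\sum_{m,n}(b_m^2*g_{0,n}^2)(t)$. Each term vanishes outside a set of measure at most $2$ and has integral $\|b_m\|_2^2\|g_{0,n}\|_2^2$. Subadditivity of the square root and the Cauchy–Schwarz inequality give
$$\int k(t,t)^{1/2}dt\le\sqrt2\,\|b\|_{2,1}\|g_0\|_{2,1}.$$

Conversely, choose $\eta>0$ and $E\subset I_n$ with $|E|>0$ such that $|g_0|\ge\eta$ on $E$. Let $\varphi_m=b_m^2*1_E$. Then $0\le\varphi_m\le\|b_m\|_2^2$ and $\int\varphi_m=|E|\,\|b_m\|_2^2$. It follows that $\int\varphi_m^{1/2}\ge|E|\,\|b_m\|_2$.

At each $t$, at most two of the $\varphi_m(t)$ are nonzero, and $k(t,t)\ge\eta^2\varphi_m(t)$ for every $m$. Therefore
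$$\int k(t,t)^{1/2}dt\ge\tfrac12\eta|E|\,\|b\|_{2,1}.$$
Since $k(t,t)=(b^2*g_0^2)(t)$ is symmetric in $b$ and $|g_0|$, the same argument applies to $g_0$. ∎

### Proof of Proposition 3.3

*Part (a).* Let $w\in\ell^2$ and $f=bw$. Hölder's inequality gives $\sum|f|^{2/3}\le\|b\|_1^{2/3}\|w\|_2^{2/3}$. By subadditivity of $x^{2/3}$,
$$\sum|g_0*f|^{2/3}\le\sum|g_0|^{2/3}\sum|f|^{2/3}.$$
The claim follows because $g_0$ and $\psi$ decay exponentially.

*Part (b).* The inverse of $G^0$ is causal and BIBO stable, so $g=g_0*f$ for a causal $f\in\ell^1$. For $t\ge0$, take $b(t)=|f(t)|^{1/2}+2^{-t}$ and $w=f/b$. Both are in $\ell^2$, and $g=g_0*(bw)$. ∎

### Proof of Proposition 4.1

*The lower bound in (7).* First let $\nu=\sum_jp_j\delta_{\omega_j}$ have finite support. With independent standard Gaussian variables $\xi_j,\xi_j'$, define
$$h(\tau)=1_{I_0}(\tau)\sum_j\sqrt{p_j}\,(\xi_j\cos\omega_j\tau+\xi_j'\sin\omega_j\tau).$$
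Then $\mathbb E\|h\|_2^2=1$, and $(g_0*h)(t)$ is Gaussian with zero mean and variance $S_\nu(t)$. Hence
$$\sqrt{2/\pi}\,F(\nu)=\mathbb E\|g_0*h\|_1\le\kappa(g_0)\,\mathbb E\|h\|_2\le\kappa(g_0).$$
A general $\nu$ is a weak limit of finitely supported measures. The map $\omega\mapsto|y_\omega(t)|^2$ is bounded and continuous for each $t$, so Fatou's lemma extends the bound to $\nu$.

*The upper bound in (7).* For $x\in\mathbb R$, let $g^x=g_01_{[x-1,x]}$. Then $g_0=\int g^x\,dx$ and $|\widehat{g^x}(\omega)|=|y_\omega(x)|$.

Let $w\in\mathcal L^2(I_0)$ with $\|w\|_2=1$, and let $d\nu=|\hat w|^2d\omega/(2\pi)$. This is a probability measure, and Plancherel's theorem gives $\|g^x*w\|_2^2=S_\nu(x)$. Since $g^x*w$ vanishes outside $[x-1,x+1]$,
$$\|g_0*w\|_1\le\int\|g^x*w\|_1\,dx\le\sqrt2\int S_\nu(x)^{1/2}dx\le\sqrt2\,\Gamma(g_0).$$

*(a) is equivalent to (b).* Clearly (a) implies (b). If (a) fails, choose $\nu_n$ with $F(\nu_n)\ge2^n$ and let $\nu=\sum_{n\ge1}2^{-n}\nu_n$. Then $F(\nu)\ge2^{-n/2}F(\nu_n)$ for all $n$, so (b) fails.

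*(c) implies (a).* The Cauchy–Schwarz inequality and Tonelli's theorem give
$$F(\nu)^2\le\|a\|_1\int\frac{S_\nu}{a}\le\|a\|_1\sup_\omega\int\frac{|y_\omega|^2}{a}.$$

*(a) implies (c).* Write $\Gamma=\Gamma(g_0)$. Choose $\nu_n$ with $F(\nu_n)\to\Gamma$, and let $u_n=S_{\nu_n}^{1/2}$. The function $v=((u_n^2+u_l^2)/2)^{1/2}$ corresponds to the measure $(\nu_n+\nu_l)/2$, so $\int v\le\Gamma$. Pointwise,
$$\frac{(u_n-u_l)^2}{4}=v^2-\Big(\frac{u_n+u_l}2\Big)^2\le2v\Big(v-\frac{u_n+u_l}2\Big).$$
The Cauchy–Schwarz inequality yields
$$\|u_n-u_l\|_1^2\le8\Gamma\Big(\Gamma-\frac{F(\nu_n)+F(\nu_l)}2\Big)\to0 .$$
Thus $u_n$ converges in $\mathcal L^1$ to some $a\ge0$ with $\|a\|_1=\Gamma$. Passing to a subsequence, it also converges almost everywhere.

Fix $\omega$ and $\epsilon>0$. We apply $F\le\Gamma$ to the measure $(\nu_n+\epsilon\delta_\omega)/(1+\epsilon)$ and use Fatou's lemma. This gives
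$$\int\frac{(a^2+\epsilon|y_\omega|^2)^{1/2}-a}{\epsilon}\,dt\le\Gamma\,\frac{\sqrt{1+\epsilon}-1}{\epsilon}\le\frac\Gamma2 .$$
As $\epsilon\downarrow0$, the integrand increases to $|y_\omega|^2/(2a)$. Hence $\int|y_\omega|^2/a\le\Gamma$ for every $\omega$. ∎

### Proof of Theorem 4.1

Part (a) follows from Proposition 3.1(b) and (7).

For part (b), we split the input over the intervals $I_m$ and use time invariance:
$$\|g_0*(bw)\|_1\le\kappa(g_0)\sum_m\|b\|_{\mathcal L^\infty(I_m)}\|w\|_{\mathcal L^2(I_m)}\le\kappa(g_0)\,\|b\|_{\infty,2}\,\|w\|_2 .$$
The claim then follows from (7).

In part (c), necessity is part (a). A regular $b\in\mathcal L^2$ belongs to $W^{\infty,2}$, so sufficiency follows from part (b) or from Proposition 3.1(a). ∎

### Proof of Theorem 4.2

A bounded integrable function is square integrable. So the "if" statements follow from Proposition 3.1(a) and Theorem 4.1(b). We prove the converses.

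*Part (a).* Let $g_0\notin\mathcal L^1$. If $\kappa(g_0)=\infty$, the causal amplitude $e^{-t}$ gives an unstable kernel by Proposition 3.1(b). So assume that $\kappa(g_0)<\infty$. Then $v_\epsilon=g_0*1_{[0,\epsilon]}\in\mathcal L^1$ for $0<\epsilon<1$.

By Lebesgue's differentiation theorem, $v_\epsilon/\epsilon\to g_0$ almost everywhere as $\epsilon\downarrow0$. By Fatou's lemma, $\|v_\epsilon\|_1/\epsilon\to\infty$. For each $n\ge1$, choose $\epsilon_n\le4^{-n}$ and an integer $M_n$ such that
$$\|v_{\epsilon_n}\|_1\ge n2^n\epsilon_n,\qquad4^{-n}\le M_n\epsilon_n\le2\cdot4^{-n}.$$
Let $E_n=\bigcup_{j=1}^{M_n}[jL_n,\,jL_n+\epsilon_n]$ with $L_n>1$. As $L_n\to\infty$, the norm $\|g_0*1_{E_n}\|_1$ tends to $M_n\|v_{\epsilon_n}\|_1$. We can therefore fix $L_n$ so that
$$\|g_0*1_{E_n}\|_1\ge n2^{n-1}|E_n| .$$

For $t\ge0$, define $b(t)=e^{-t}+1_{\bigcup_nE_n}(t)$. This amplitude is bounded and integrable. The function $w=1_{E_n}/b$ has norm at most $|E_n|^{1/2}$. Hence $\sigma\ge n2^{n-1}|E_n|^{1/2}\ge n/2$ for all $n$, and the kernel is not stable.

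*Part (b).* Suppose that the kernel is stable for every continuous causal $g_0$ with $\Gamma(g_0)<\infty$. Fix a real $w\in\mathcal L^2$ and let $f=bw$, which is causal and locally integrable. We show that $f\in W^{2,1}$.

Let $\mathcal Y$ be the space of real continuous causal functions $g$ with $\kappa(g)<\infty$. Equip it with the seminorms $\kappa(g)$ and $\max_{[0,R]}|g|$, $R\in\mathbb N$. By Fatou's lemma, $\kappa$ is lower semicontinuous under locally uniform convergence. Hence $\mathcal Y$ is a Fréchet space.

By (7) and our supposition, $g\mapsto g*f$ maps $\mathcal Y$ into $\mathcal L^1$. Its graph is closed, because convergence in $\mathcal Y$ implies pointwise convergence of $g*f$. So there are $c$ and $R\in\mathbb N$ such that
$$\|g*f\|_1\le c\Big(\kappa(g)+\max_{[0,R]}|g|\Big),\qquad g\in\mathcal Y.\tag{A.1}$$

Take a real smooth function $\chi$ supported in $[R,R+1]$ and equal to $1$ on an interval of length $1/2$. With independent random signs $\varepsilon_j,\varepsilon_j'$, define
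$$g(t)=\chi(t)\sum_{j=0}^J(\varepsilon_j\cos2\pi jt+\varepsilon'_j\sin2\pi jt).$$
Then $|\hat g(\omega)|\le2\sum_{j\in\mathbb Z}|\hat\chi(\omega-2\pi j)|\le c$, uniformly in $J$ and in the signs. For $u\in\mathcal L^2(I_0)$, the function $g*u$ is supported in an interval of length $2$. Plancherel's theorem therefore gives $\kappa(g)\le c$. Since $g=0$ on $[0,R]$, (A.1) gives $\|g*f\|_1\le c$.

Let $f_j(t)=\int\chi(s)f(t-s)e^{2\pi ijs}ds$. Khintchine's inequality states that $\mathbb E|\sum\varepsilon_jx_j|\ge c(\sum x_j^2)^{1/2}$ for real $x_j$. It yields
$$\int\Big(\sum_{j=0}^J|f_j(t)|^2\Big)^{1/2}dt\le c\,\mathbb E\|g*f\|_1\le c .$$
Since $\chi$ and $f$ are real, Parseval's identity on $[R,R+1]$ gives
$$\sum_{j\ge0}|f_j(t)|^2\ge\tfrac12\|\chi(\cdot)f(t-\cdot)\|_2^2,$$
where both sides may be infinite. Letting $J\to\infty$, we obtain $\int\|f\|_{\mathcal L^2[x,x+1/2]}\,dx<\infty$.

The interval $[j/4,(j+1)/4]$ lies in $[x,x+1/2]$ for all $x\in[(j-1)/4,j/4]$. Hence $\sum_j\|f\|_{\mathcal L^2[j/4,(j+1)/4]}<\infty$, and $f\in W^{2,1}$.

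Thus multiplication by $b$ maps $\mathcal L^2$ into $W^{2,1}$. The closed graph theorem gives $\|bw\|_{2,1}\le c\|w\|_2$. Now concentrate $w$, on each $I_m$, where $b$ is near its essential supremum. This gives
$$\sum_m\|b\|_{\mathcal L^\infty(I_m)}\,x_m\le c\|x\|_2$$
for all finitely supported sequences $x\ge0$. Therefore $b\in W^{\infty,2}$. ∎

### Proof of Proposition 4.2

Let $\Phi(s)=(1-e^{-s})/s$. The Laplace transform of $y_\omega$ is $G^0(s)\Phi(s-i\omega)$, which belongs to the Hardy space $H^2$ of the right half plane. By the Paley–Wiener theorem and the uniqueness of Laplace transforms, $y_\omega\in\mathcal L^2$ and
$$\hat y_\omega(\xi)=G^0(i\xi)\,\Phi(i\xi-i\omega).$$
In particular, $\|y_\omega\|_2\le c$.

For $0<h\le1$, Plancherel's theorem gives $\|\Phi(i\cdot+ih)-\Phi(i\cdot)\|_2\le ch$. Together with the assumptions on $G^0$, this yields
$$\sqrt{2\pi}\,\|(e^{-iht}-1)y_\omega\|_2=\|\hat y_\omega(\cdot+h)-\hat y_\omega\|_2\le ch^\rho .$$
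Take $h=1/T$ with $T\ge1$. On $[T,2T]$ we have $|e^{-iht}-1|\ge2\sin(1/2)$, so $\int_T^{2T}|y_\omega|^2\le cT^{-2\rho}$. The Cauchy–Schwarz inequality on $[0,1]$ and on each dyadic interval then gives
$$F(\nu)\le c+c\sum_{j\ge0}2^{j(1/2-\rho)}<\infty,$$
uniformly in $\nu$. ∎

### Proof of Proposition 5.1

By Theorem 4.1(c), it suffices to show that $\Gamma(g_0)<\infty$ if and only if $\alpha>(3-p)/2$.

We use van der Corput's lemma [20, Chapter VIII, §1.2]. For a real smooth phase $\varphi$ and a smooth function $f$ on $[t_1,t_2]$, it states that
$$\Big|\int_{t_1}^{t_2}e^{i\varphi}f\Big|\le c\,\lambda^{-1/j}\Big(|f(t_2)|+\int_{t_1}^{t_2}|f'|\Big)$$
whenever $|\varphi^{(j)}|\ge\lambda$, provided that $j=2$, or that $j=1$ and $\varphi'$ is monotone.

Let $\theta(s)=s^p$ and $d(t)=\min_{s\in[t-1,t]}\big|\theta'(s)-|\omega|\big|$. For $t\ge2$, the function $\theta''$ is comparable to $t^{p-2}$ on $[t-1,t]$. Applying the lemma to the phases $\theta(s)\pm\omega s$, together with the trivial bound, gives
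$$|y_\omega(t)|\le c\,t^{-\alpha}\min\{1,\ t^{1-p/2},\ 1/d(t)\},\qquad t\ge2.\tag{A.2}$$

*Sufficiency.* Let $\alpha>(3-p)/2$. Take $a(t)=t^{2-p-2\alpha}$ for $t\ge1$ and $a(t)=0$ otherwise. Then $a\in\mathcal L^1$. The function $y_\omega$ vanishes for $t<1$ and is uniformly bounded on $[1,2]$. For $t\ge2$, (A.2) gives
$$|y_\omega(t)|^2/a(t)\le c\min\{1,\ t^{p-2},\ t^{p-2}d(t)^{-2}\}.$$
Define $t_\omega\ge0$ by $\theta'(t_\omega)=|\omega|$, and split $[2,\infty)$ into three parts.

- The part in $[t_\omega,t_\omega+1]$ contributes at most $c$ to (8).
- For $t<t_\omega$, we have $d(t)=|\omega|-\theta'(t)$ and $t^{p-2}\le c|d'(t)|$.
- For $t>t_\omega+1$, we have $d(t)=\theta'(t-1)-|\omega|$ and again $t^{p-2}\le c|d'(t)|$.

By the substitution $x=d(t)$, each of the last two parts contributes at most $c\int_0^\infty\min\{1,x^{-2}\}\,dx$. Hence (8) holds.

*Necessity.* Let $\alpha\le(3-p)/2$. Put $T=2^j$ and $\Omega=2\theta'(2T)$, and let $t\in[T,2T]$. Since $\int_{t-1}^t\cos^2(s^p)\,ds\to1/2$, Plancherel's theorem gives, for large $j$,
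$$\int|y_\omega(t)|^2d\omega=2\pi\int_{t-1}^tg_0^2\ge c\,T^{-2\alpha}.$$
For $|\omega|>\Omega$, we have $d(t)\ge|\omega|/2$. By (A.2), these frequencies contribute only $O(T^{-2\alpha}/\Omega)$ to the integral.

Let $\nu_j$ be the uniform distribution on $[-\Omega,\Omega]$. For large $j$, it follows that $S_{\nu_j}\ge c\,T^{1-p-2\alpha}$ on $[T,2T]$. Hence
$$\int_T^{2T}S_{\nu_j}^{1/2}\,dt\ge c\,T^{(3-p)/2-\alpha}\ge c .$$
The intervals $[2^j,2^{j+1})$ are disjoint. So the average $\nu$ of $J$ of these measures satisfies $F(\nu)\ge c\sqrt J$, and $\Gamma(g_0)=\infty$. ∎

### Proof of Proposition 5.2

For $t\in[3n,3n+3)$, the interval $[t-1,t]$ meets at most the blocks $n-1$ and $n$. Direct integration gives
$$|y_\omega(t)|\le\frac{c\,\beta_n}{1+\big||\omega|-\pi n\big|}.$$
Take $a=\beta_n^2$ on $[3n,3n+3)$, and $a=0$ for $t<6$. Then $a\in\mathcal L^1$, and the integral in (8) is at most $c\sum_n\big(1+\big||\omega|-\pi n\big|\big)^{-2}\le c$. The amplitude is regular and square integrable, so $k$ is stable by Proposition 4.1 and Theorem 4.1(c).

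Let $K_n=[3n+1,3n+3)$. For $t\in K_n$ and $s\in K_m$,
$$k(t,s)=\beta_n\beta_m\int_0^1\cos\big(\pi n(t-\tau)\big)\cos\big(\pi m(s-\tau)\big)\,d\tau .$$
Each $K_n$ has length $2$, so
$$\int_{K_n}\!\int_{K_m}k(t,s)\,e^{i\pi(ms-nt)}\,ds\,dt=\beta_n\beta_m\int_0^1e^{i\pi(m-n)\tau}d\tau .$$
For odd $m-n$, the right-hand side has modulus $2\beta_n\beta_m/(\pi|m-n|)$. Summing over these $m$ with $n<m\le2n$, and then over $n$, we obtain
$$\iint|k|\ge c\sum_{n\ge2}\beta_n^2\log n=c\sum_{n\ge2}\frac1{n\log n}=\infty .\qquad∎$$
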